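# Perpetual Dilation: When Every Observation Widens the Interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call an event *perpetually dilated* if each new observation strictly widens its interval of probabilities at both ends, whatever has been seen before and whatever is seen next. We show that this can happen for mutually absolutely continuous probabilities, each of which almost surely learns whether the event is true. First we take a finite-valued process with transition probabilities bounded below, and a symmetric neighborhood of its law generated by one positive density. Some event is perpetually dilated if and only if an explicit series of squares diverges. Then, for i.i.d. normal data, we construct a hypothesis and an arbitrarily small compact class of priors whose posterior interval depends only on the sample size and expands to $[0,1]$. We determine which power rates of expansion are possible for $L^p$-compact classes with densities bounded below.

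**1. Introduction.** Bayesians who agree about what is possible, and who share a growing body of evidence, can expect their differences to fade. Savage (1972) and Blackwell and Dubins (1962) make this precise for finitely many agents. Dilation shows that a single experiment may be certain to push opinions apart (Seidenfeld and Wasserman 1993). It is tempting to reconcile these facts by assigning dilation to the short run and consensus to the long run. We ask how long the short run can last.

Herron, Seidenfeld, and Wasserman (1997), hereafter HSW, take a first step. Their §6 concerns a normal mean $\theta\in(0,1)$ and the class of priors

$$M=(1-\varepsilon)\mu+\varepsilon\mathcal S_\alpha,\qquad 0<\alpha,\varepsilon<1, \tag{1}$$

where $\mu$ is Lebesgue measure and $\mathcal S_\alpha$ consists of the rearrangements of the density $(1-\alpha)\theta^{-\alpha}$. These priors are mutually absolutely continuous (m.a.c.). Even so, the lower posterior probability of the usual credible interval tends to 0. HSW call this asymptotic dilation. It differs from dilation in the original sense, since the event moves with the data and the conclusion concerns only the limit of one endpoint.

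Here we fix the event and require dilation in the original sense at every step. Let $M$ be a set of probabilities and let $w$ be a finite history of observations. Write $\underline P(A|w)$ and $\overline P(A|w)$ for the infimum and supremum of $P(A|w)$ over $M$, and $I(w)$ for the closed interval between them. Say that $A$ is *perpetually dilated* if

$$\underline P(A|wi)<\underline P(A|w)\le\overline P(A|w)<\overline P(A|wi) \tag{2}$$

for every history $w$, including the empty one, and every possible next observation $i$.

We consider only events that the infinite data sequence settles almost surely. By Lévy's zero-one law, each member of $M$ then learns the truth about $A$ almost surely. So (2) is impossible for finitely many m.a.c. probabilities. It is possible for the class (1).

PROPOSITION 1: *Let $M$ be the class (1), let the binary digits of $\theta$ be observed one at a time, and let $0<\alpha'<\alpha$. There is a perpetually dilated Borel set $A$ such that, after any $n$ digits, $\underline P(A|w)$ and $1-\overline P(A|w)$ are at most $\varepsilon^{-1}2^{-\alpha' n}$.*

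This is a case of our first main result, Theorem 2.1, which gives a necessary and sufficient condition. Unbounded densities do not suffice. For neighborhoods generated by a density proportional to $\exp\{(\log 1/t)^\gamma\}$, the dividing line is $\gamma=1/2$. Our second main result, Theorem 3.1, obtains (2) in Savage's setting of i.i.d. data with a common likelihood.

Several earlier works are close to ours. Pericchi and Walley (1991) supply the contamination calculations behind asymptotic dilation. Schervish and Seidenfeld (1990) show that, for infinite m.a.c. classes, the kind of consensus obtainable depends on the topology in which the class is compact. Owhadi, Scovel, and Sullivan (2015) obtain essentially vacuous posterior bounds from sufficiently precise data and describe this as extreme dilation. Nielsen and Stewart (2021) study polarization in the limit when absolute continuity fails. These results do not give (2), and Theorem 2.1 shows that (2) faces an obstruction of its own. For dilation by a single partition, see Pedersen and Wheeler (2014) and Gong and Meng (2021).

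We borrow two ideas from analysis. Square summability as the boundary between equivalence and singularity goes back to Kakutani (1948). It also governs the existence of singular measures with nearly equal masses on adjacent intervals (Carleson 1967; Aleksandrov, Anderson, and Nicolau 1999). The hypothesis used in §3 is a relative of the smooth sets of Kahane (1969; see Nicolau and Seco 2011), and we build it by a variant of a Riesz product.

Section 2 treats symmetric classes and §3 treats normal data. Section 4 offers concluding remarks. Proofs are in the Appendix.

**2. Symmetric Classes.** Let $\Omega$ be the set of infinite sequences from a finite alphabet with at least two letters, with its product $\sigma$-algebra. Identify a history with the set of sequences that extend it. Fix a focal probability $\mu$ such that, for some $\kappa>0$,

$$\mu(wi\,|\,w)\ge\kappa\quad\text{for all }w\text{ and }i. \tag{3}$$

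No independence is assumed. Condition (3) makes $\mu$ atomless.

Let $f$ be a positive, nonincreasing probability density on $(0,1)$. Put $T(t)=\int_0^tf$ and $L(t)=\int_{1-t}^1f$, and define

$$M_f=\{P;\ L(\mu(E))\le P(E)\le T(\mu(E))\text{ for all events }E\}.$$

This is the form taken by the 2-alternating, I-closed symmetric classes of HSW's Lemma 5.1.5 (see Wasserman and Kadane 1992). Every member of $M_f$ has the same null sets as $\mu$. Let $\rho(t)=T(t)/L(t)$. This is the ratio of the upper to the lower probability of an event whose focal probability is $t$.

*2.1 Conditions for Perpetual Dilation.* Define

$$\Sigma(f)=\sum_{j=0}^\infty\left(\log\frac{\rho(e^{-j-1})}{\rho(e^{-j})}\right)^2 .$$

Write $w_n$ for the first $n$ observations.

THEOREM 2.1: *Assume (3) and let $M=M_f$.*

*(a) If $\Sigma(f)=\infty$, then for each $z\in(0,1)$ there is a perpetually dilated event $A$ with $\mu(A)=z$.*

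*(b) If $\Sigma(f)<\infty$, no event is perpetually dilated. Indeed, for every $A$ and almost every sequence, either $I(w_n)$ is eventually $\{0\}$ or $\{1\}$, or $I(w_n)\not\subset I(w_{n+1})$ for infinitely many $n$.*

The reason for the criterion is as follows. An observation makes the conditioning event smaller, and so raises $\log\rho$. If both endpoints of the interval are to move outward, the focal log odds on $A$ can change by little more than this gain. Yet the focal probability of $A$ must tend to 0 or 1. A martingale can achieve that only if the squares of its permitted steps have an infinite sum.

The proof uses three Lemmas. For $a\ge0$ let

$$\tau(a)=\log\{e^aT(e^{-a})\},\qquad \lambda(a)=-\log\{e^aL(e^{-a})\}.$$

Both functions are nondecreasing and vanish at 0. Put $W(a,b)=\tau(a)+\lambda(b)$ and $r(a)=W(a,a)=\log\rho(e^{-a})$. Let $O(A|w)=\sup_{P\in M}P(A|w)/P(A^c|w)$ be the upper odds on $A$. Condition (2) says that $O(A|w)$ and $O(A^c|w)$ both strictly increase at each step. The first Lemma is the usual formula for these odds.

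LEMMA 2.2: *Suppose $a=-\log\mu(A\cap w)$ and $b=-\log\mu(A^c\cap w)$ are finite. Let $v=b-a$, the focal log odds on $A$. Then*

$$\log O(A|w)=v+W(a,b),\qquad \log O(A^c|w)=-v+W(b,a). \tag{4}$$

*Both suprema are attained by densities that are rearrangements of $f$.*

LEMMA 2.3: *Given $0<\sigma<D$, there is $c>0$ such that, for $\chi\in\{\tau,\lambda\}$ and all $a\ge0$,*

$$\chi(a+\sigma)-\chi(a)\ge c\min\{1,\ \chi(a+D)-\chi(a)\}.$$

*In particular, if $\chi$ is unbounded then it is strictly increasing.*

LEMMA 2.4: *Let $y_n\ge0$ be a sequence whose increments lie between two positive constants. Then $\sum_n\{r(y_{n+1})-r(y_n)\}^2$ is finite if and only if $\Sigma(f)$ is finite.*

The criterion is easy to apply.

COROLLARY 2.5: *Assume (3).*

*(a) If $\limsup_{t\to0}\log\rho(t)/\sqrt{\log(1/t)}>0$, then $M_f$ perpetually dilates some event.*

*(b) If $f(t)\propto\exp\{(\log 1/t)^\gamma\}$ with $0<\gamma<1$, then $M_f$ perpetually dilates some event if and only if $\gamma\ge1/2$.*

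REMARK: Below this threshold, growth alone does not decide the matter. Let $f\propto2^j$ on $[t_{j+1},t_j)$, where $t_0=1$ and $0<t_{j+1}\le t_j/3$. For $j\ge1$ we have $T(et_j)\le\frac12(e+1)T(t_j)$. Thus $\tau$ gains at least $\log\{2e/(e+1)\}$ on infinitely many disjoint unit intervals, and $\Sigma(f)=\infty$. Such an $f$ can grow as slowly as we please.

*2.2 Extent of Perpetual Dilation.* Let $O(w)=\min\{O(A|w),O(A^c|w)\}$. The interval $I(w)$ is close to $[0,1]$ exactly when $O(w)$ is large.

THEOREM 2.6: *Assume (3) and let $M=M_f$. Every event satisfies $O(w)\le\rho(\mu(w)/2)$ for all $w$. If $\Sigma(f)=\infty$ and $0<\eta<1$, some perpetually dilated event satisfies*

$$O(w)\ge\rho(\mu(w))^{1-\eta}\quad\text{for all }w.$$

*For this event, $I(w_n)$ increases to $[0,1]$ uniformly over all sequences.*

In particular, the exponent $\alpha'$ in Proposition 1 cannot exceed $\alpha$.

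**3. Normal Data with a Common Likelihood.** Now let $X_1,X_2,\ldots$ be i.i.d. $N(\theta,1)$ given $\theta$. The class $M$ consists of priors for $\theta$, and $A$ is a hypothesis about $\theta$. Bayes' formula defines posteriors for all data, and we require (2) for every real value of the next observation. The focal prior is $P_0=N(0,1)$.

*3.1 An Interval That Does Not Depend on the Data.*

THEOREM 3.1: *Let $1\le p<\infty$, $0<\beta<1/p$, and $0<\varepsilon<1$. For every sufficiently small $k>0$ there are a Borel set $A\subset\mathbb R$ and a convex class $M$ of priors with the following properties.*

*(i) The densities $dP/dP_0$ form a compact subset of $L^p(P_0)$. Each satisfies $dP/dP_0\ge1-\varepsilon$ and $\|dP/dP_0-1\|_p\le\varepsilon$.*

*(ii) For every $n\ge0$ and all $x_1,\ldots,x_n$,*

$$\{P(A|x_1,\ldots,x_n);\ P\in M\}=\left[\frac1{2+k(n+1)^{\beta/2}},\ 1-\frac1{2+k(n+1)^{\beta/2}}\right].$$

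*In particular, $A$ is perpetually dilated.*

These priors are m.a.c., and the class is compact in total variation. Each member learns the truth about $A$ almost surely, and any finitely many of them merge. Nevertheless, the range of opinion after $n$ observations can be announced in advance. The data determine only which members occupy its ends.

REMARK: The example fits inside a neighborhood of type (1) about $P_0$. Take $p=1/\alpha$ and use $\alpha\varepsilon/2$ in place of $\varepsilon$. If $P_0(E)=t$, then (i) and Hölder's inequality give

$$P(E)\le t+\tfrac12\alpha\varepsilon\min\{t^{1-\alpha},1-t\}\le t+\alpha\varepsilon t^{1-\alpha}(1-t)\le(1-\varepsilon)t+\varepsilon t^{1-\alpha}.$$

We record the two Lemmas on which the construction rests. Under $P_0$ the posterior is $N(m,y^2)$, with $m=\sum x_i/(n+1)$ and $y=(n+1)^{-1/2}$. Let $\phi$ be the standard normal density, and put

$$Gu(m,y)=\int u(m+yz)\phi(z)\,dz,\qquad q=G1_A.$$

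Call a smooth function $h$ on $H=\mathbb R\times(0,2]$ *$\eta$-flat* if

$$|y^{i+j}\partial_m^i\partial_y^jh|\le\eta\quad\text{whenever }1\le i+j\le2.$$

The first Lemma provides a hypothesis about which $P_0$ learns very gradually.

LEMMA 3.2: *For each $\eta>0$ there is a Borel set $A$ such that $\log q$ and $\log(1-q)$ are $\eta$-flat, and $|\log\{q/(1-q)\}|\le\eta$ on the line $y=2$.*

The second lets us place a prior's most extreme opinion at any prescribed data. For $0<\beta<1$ put $\sigma_*^2=(1-\beta)/\beta$. For $\zeta=(t,s)$ with $s>0$, let $b_\zeta(\theta)=\exp\{-(\theta-t)^2/(2\sigma_*^2s^2)\}$.

LEMMA 3.3: *There is $\eta_0\in(0,1)$, depending only on $\beta$, with the following property. Suppose $\log q$ and $h$ are $\eta_0$-flat, and let $\zeta_0=(m_0,y_0)$ with $0<y_0\le1$. Then for some $\zeta$ with $|\zeta-\zeta_0|\le y_0/2$, the function*

$$\Psi_\zeta=\log G(b_\zeta1_A)+\beta\log y-h$$

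*attains its maximum over $H$ at $\zeta_0$.*

*3.2 Limits on the Example.*

PROPOSITION 3.4: *(a) Let $1\le p<\infty$. Suppose the densities $dP/dP_0$ have a common positive lower bound and form a compact subset of $L^p(P_0)$. Then for every $A$ we have $O(w_n)=o(n^{1/(2p)})$ along histories whose observations sum to 0.*

*(b) Suppose instead that $\theta\in(0,1)$, and that the priors have Lebesgue densities with a common positive lower bound. Then no hypothesis satisfies (2) at each of the first four normal observations.*

By (a), the restriction $\beta<1/p$ in Theorem 3.1 is necessary. By (b), perpetual dilation cannot occur in the exact setting of HSW's §6. This is why Proposition 1 changes the experiment and Theorem 3.1 uses the whole real line.

**4. Concluding Remarks.**

*4.1 Summary.* Mutual absolute continuity places no limit on the number of consecutive observations that can be certain to dilate a fixed event, even an event that the data eventually settle. For the classes $M_f$ under (3), the divergence of $\Sigma(f)$ decides whether dilation can go on forever. For normal data, a common likelihood, compactness, and nearly identical priors do not together prevent it.

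*4.2 Open questions.* We do not know the right criterion for symmetric classes that are not 2-alternating, since Lemma 2.3 uses the concavity of $T$. Nor do we know whether Theorem 3.1 has an analogue for exchangeable coin tossing. Our proof uses the translation and scale invariance of the normal family.

## APPENDIX

### Proof of Results

PROOF OF LEMMA 2.2:

Let $t=e^{-a}$ and $u=e^{-b}$. Each $P\in M_f$ satisfies $P(A\cap w)/P(A^c\cap w)\le T(t)/L(u)$. Since $\mu$ is atomless, there is a variable $U$, uniform under $\mu$, with $\{U<t\}=A\cap w$ and $\{U>1-u\}=A^c\cap w$ up to null sets. The density $f(U)$ defines a member of $M_f$ that attains the bound. Taking logarithms gives the first formula, and the second is symmetric. □

PROOF OF LEMMA 2.3:

Since $T$ is concave and $L$ is convex, $zT(1/z)$ is concave and $zL(1/z)$ is convex for $z\ge1$. Write $e^{a+\sigma}=(1-\vartheta)e^a+\vartheta e^{a+D}$, where $\vartheta=(e^\sigma-1)/(e^D-1)$. With $d=\chi(a+D)-\chi(a)$ in each case,

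$$\tau(a+\sigma)-\tau(a)\ge\log(1-\vartheta+\vartheta e^{d})\ge\vartheta d,$$

$$\lambda(a+\sigma)-\lambda(a)\ge-\log(1-\vartheta+\vartheta e^{-d})\ge\vartheta(1-e^{-d}).$$

So $c=\vartheta/2$ works. If $\chi$ is unbounded, then for any $a$ and $\sigma$ we can choose $D$ with $d>0$. □

PROOF OF LEMMA 2.4:

Compare the intervals $[y_n,y_{n+1}]$ with the intervals $[j,j+1]$. With finitely many exceptions, each interval of either family is covered by boundedly many intervals of the other, and each of those is used boundedly often. Since $r$ is monotone, the Cauchy–Schwarz inequality gives the claim. □

In the next two proofs, $\sigma=-\frac12\log(1-\kappa)$, $S=-\log\kappa$, and $\ell_w=-\log\mu(w)$. By (3), each observation increases $\ell$ by an amount in $[2\sigma,S]$. We write $\Delta$ for a one-step increment, and a subscript $n$ for the value at $w_n$. Note that $\log q$ and $\log(1-q)$ are 1-Lipschitz functions of $\log\{q/(1-q)\}$.

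PROOF OF THEOREM 2.1(a):

Since $\Sigma(f)=\infty$, the function $r$ is unbounded. By Lemma 2.3, one of $\tau$ and $\lambda$ is strictly increasing. Fix $\eta\in(0,1)$. We first construct numbers $q_w\in(0,1)$, and then show that they are the conditional probabilities of an event.

Start with $q_\emptyset=z$. Given $q_w$, put

$$a_w=\ell_w-\log q_w,\qquad b_w=\ell_w-\log(1-q_w),\qquad v_w=b_w-a_w.$$

Let $g_w>0$ be the least of the three numbers

$$\sigma,\qquad W(a_w+\sigma,b_w+\sigma)-W(a_w,b_w),\qquad W(b_w+\sigma,a_w+\sigma)-W(b_w,a_w).$$

Choose the $q_{wi}\in(0,1)$ so that

$$\sum_i\mu(wi|w)\,q_{wi}=q_w,\qquad \max_i|v_{wi}-v_w|=\eta g_w. \tag{5}$$

To do this, pick two letters, say 1 and 2. Set $q_{w1}=q_w+d/\mu(w1|w)$ and $q_{w2}=q_w-d/\mu(w2|w)$, and set $q_{wi}=q_w$ otherwise. Increase $d$ from 0 until the second equation in (5) holds.

At every step $|\Delta v|\le\sigma$, so $\Delta a\ge\sigma$ and $\Delta b\ge\sigma$. Hence $\Delta W(a,b)$ and $\Delta W(b,a)$ are at least $g_w$, and

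$$\begin{aligned}\Delta\{v+W(a,b)\}&\ge(1-\eta)\,\Delta W(a,b)>0,\\ \Delta\{-v+W(b,a)\}&\ge(1-\eta)\,\Delta W(b,a)>0.\end{aligned} \tag{6}$$

By (5), $q_n$ is a bounded martingale. Almost surely it converges, and the sum of its conditional variances is finite.

Consider a sequence along which $q_n$ has a limit in $(0,1)$. There is $D$ such that $a_n,b_n\in[\ell_n,\ell_n+D]$ for all $n$. The constants below may depend on $D$. By (3) and (5), the $n$th conditional variance is at least $cg_n^2$. The interval $[\ell_n+D,\ell_{n+1}+D]$ lies in both $[a_n,a_n+D+S]$ and $[b_n,b_n+D+S]$. Applying Lemma 2.3 to $\tau$ and $\lambda$, with $D+S$ in place of $D$, gives

$$g_n\ge c'\min\{1,\ r(\ell_{n+1}+D)-r(\ell_n+D)\}.$$

By Lemma 2.4, $\sum g_n^2=\infty$. So such sequences form a null set.

Let $A=\{\lim q_n=1\}$. Then $q_n\to1_A$ almost surely, and hence $\mu(A|w)=q_w$ for every $w$. Now (4) and (6) give (2). □

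PROOF OF THEOREM 2.1(b):

Let $q_n=\mu(A|w_n)$. If some $q_n$ is 0 or 1, the interval is $\{0\}$ or $\{1\}$ from then on. Let $B$ be the set of sequences along which $0<q_n<1$ for all $n$, and $I(w_n)\subset I(w_{n+1})$ for all large $n$. We must show that $\mu(B)=0$.

Fix a sequence in $B$ and define $a_n,b_n,v_n$ as in Lemma 2.2. The sequences $a_n$ and $b_n$ are nondecreasing and at least $\ell_n$. By (4), for large $n$,

$$|\Delta v_n|\le\{r(a_{n+1})-r(a_n)\}+\{r(b_{n+1})-r(b_n)\}. \tag{7}$$

At each step one of $q_n$ and $1-q_n$ does not decrease, so $\min\{\Delta a_n,\Delta b_n\}\le S$. Therefore both increments are at most $S+|\Delta v_n|$.

Let $e_n=\sup\{r(j+1)-r(j);\ j\ge\ell_n-1\}$, where $j$ ranges over nonnegative integers. Then $e_n\to0$, and (7) gives $|\Delta v_n|\le2e_n(S+2+|\Delta v_n|)$. Hence $\Delta v_n\to0$. Eventually, then, $\Delta a_n$ and $\Delta b_n$ lie in $[\sigma,S+\sigma]$. Lemma 2.4 and (7) now yield $\sum(\Delta v_n)^2<\infty$.

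Put $\xi_n=q_{n+1}/q_n-1$, with $\xi_n=0$ when $q_n=0$. These are martingale differences, and $|\xi_n|\le1/\kappa$ by (3). Stopping their partial sums when $\sum\xi_n^2$ first exceeds a given constant produces an $L^2$-bounded martingale. So $\sum\xi_n$ converges almost surely on $\{\sum\xi_n^2<\infty\}$.

That set contains $B$, because $|\log(1+\xi_n)|\le|\Delta v_n|$ on $B$. Thus $q_n=q_0\prod_{j<n}(1+\xi_j)$ has a positive limit almost surely on $B$. The same argument applies to $1-q_n$. Lévy's zero-one law forces $\mu(B)=0$. □

PROOF OF COROLLARY 2.5:

(a) Put $\delta_i=r(i+1)-r(i)$. For $j>J$, the Cauchy–Schwarz inequality gives $r(j)\le r(J)+(j\sum_{i\ge J}\delta_i^2)^{1/2}$. Hence $\Sigma(f)<\infty$ implies $r(a)=o(\sqrt a)$.

(b) Since $\rho(t)\ge T(t)/t\ge f(t)$, part (a) covers $\gamma\ge1/2$. Suppose $\gamma<1/2$. As $f$ is bounded away from 0, $\lambda$ is bounded and its unit increments are square summable. Also

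$$e^{\tau(a)}\propto\int_0^\infty\exp\{(a+s)^\gamma-s\}\,ds.$$

So $\tau(j+1)-\tau(j)\le\gamma j^{\gamma-1}$ for $j\ge1$, and $\Sigma(f)<\infty$. □

PROOF OF THEOREM 2.6 AND PROPOSITION 1:

Exchanging $A$ and $A^c$ if necessary, suppose $\mu(A\cap w)\le\mu(w)/2$. Then $O(A|w)\le T(\mu(w)/2)/L(\mu(w)/2)$, which is the upper bound.

For the lower bound, use the construction in Theorem 2.1(a) with $z=1/2$, so that $v_\emptyset=0$. Summing (6) gives

$$\log O(A|w)\ge(1-\eta)W(a_w,b_w)\ge(1-\eta)r(\ell_w),$$

and likewise for $A^c$. Uniformity follows because $\ell_n\ge2\sigma n$ and $r$ is unbounded.

For Proposition 1, the digits form a fair coin sequence under $\mu$. Take $f(t)=1-\varepsilon+\varepsilon(1-\alpha)t^{-\alpha}$. By the last assertion of Lemma 2.2, the class (1) and $M_f$ give the same intervals. Here $\rho(t)\ge\varepsilon t^{-\alpha}$, so $\Sigma(f)=\infty$ by the proof of Corollary 2.5(a). With $1-\eta=\alpha'/\alpha$ we obtain $O(w_n)\ge\varepsilon2^{\alpha' n}$. □

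PROOF OF LEMMA 3.2:

Each of the five scaled derivatives $y^{i+j}\partial_m^i\partial_y^jGu$, $1\le i+j\le2$, has the form $\int u(m+yz)\psi(z)\,dz$. Here $\psi$ is a fixed polynomial multiple of $\phi$ with $\int\psi=0$. For bounded $u\ge0$ with $Gu>0$, let $R(u;m,y)$ be the largest of their absolute values divided by $Gu(m,y)$. If $R(u;\cdot)\le\eta'\le1$ everywhere, then $\log Gu$ is $2\eta'$-flat.

Put $\omega=\phi+\sum|\psi|$ and $C_1=2+\int\omega$, and fix $0<\delta<1/(2C_1)$. Define trigonometric polynomials by

$$u_0=\tfrac12,\qquad u_{j+1}(\theta)=u_j(\theta)+\delta\,u_j(\theta)(1-u_j(\theta))\cos N_j\theta.$$

Both $u_{j+1}/u_j$ and $(1-u_{j+1})/(1-u_j)$ lie in $[1-\delta,1+\delta]$, so $0<u_j<1$. We choose the integers $N_j>3\deg u_j$ inductively so that, for all $m$ and all $y>0$,

$$\begin{aligned}R(u_j;m,y),\ R(1-u_j;m,y)&\le(2C_1+1-2^{-j})\delta,\\ |Gu_j(m,2)-\tfrac12|&\le(1-2^{-j})\delta.\end{aligned} \tag{8}$$

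These bounds hold for $j=0$. Assume them for $j$. Let $u$ denote either $u_j$ or $1-u_j$, and let $u^+$ be its successor. The function $u$ is bounded, uniformly continuous, and bounded away from 0. So there is $y_j\in(0,2)$ such that

$$\int\left|\frac{u(m+yz)}{u(m)}-1\right|\omega(z)\,dz\le\delta\quad\text{for all }m\text{ and all }y\le y_j.$$

Whatever $N_j$ is, the same integral with $u^+(m+yz)$ in the numerator is then at most $C_1\delta$. Since $\int\psi=0$ and $\int\phi=1$, we get

$$R(u^+;m,y)\le\frac{C_1\delta}{1-C_1\delta}\le2C_1\delta\quad\text{for }y\le y_j.$$

Now consider $y\ge y_j$. The difference $u^+-u$ is a finite sum of exponentials $e^{i(l\pm N_j)\theta}$, whose indices $l$ and coefficients do not depend on $N_j$. By the Riemann–Lebesgue lemma, its integrals against $\phi$ and each $\psi$ tend to 0 as $N_j\to\infty$, uniformly in $m$ and $y\ge y_j$. Also $Gu$ is bounded away from 0. So for large $N_j$ the left sides of (8) change by at most $2^{-j-1}\delta$ in this range. This completes the induction.

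Because $N_j>3\deg u_j$, the increments $u_{j+1}-u_j$ have disjoint sets of nonzero frequencies. Their squared norms in $L^2[0,2\pi]$ equal $\frac12\delta^2\|u_j(1-u_j)\|_2^2$. As the $u_j$ are bounded, they converge in $L^2[0,2\pi]$, and $u_j(1-u_j)\to0$ there. The limit is therefore the indicator of a periodic Borel set $A$ that occupies half of each period. In particular $0<q<1$.

For fixed $(m,y)$ all the integrals above converge as $j\to\infty$, so the bounds (8) pass to the limit. Taking $\delta$ small proves the Lemma. □

PROOF OF LEMMA 3.3:

Let $\zeta=(t,s)$ with $0<s\le3/2$, and put $\sigma=\sigma_*s$. Multiplying normal densities gives

$$G(b_\zeta1_A)(m,y)=\frac{\sigma}{\sqrt{\sigma^2+y^2}}\exp\left\{-\frac{(m-t)^2}{2(\sigma^2+y^2)}\right\}q(m',y'), \tag{9}$$

where $m'=t+(m-t)\sigma^2/(\sigma^2+y^2)$ and $y'=y\sigma/\sqrt{\sigma^2+y^2}\le y$.

Translate and rescale so that $\zeta=(0,1)$. This preserves flatness, and the domain becomes a strip of height at least $4/3$. Up to an additive constant, $\Psi_\zeta=F+E$, where

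$$F=\beta\log y-\tfrac12\log(\sigma_*^2+y^2)-\frac{m^2}{2(\sigma_*^2+y^2)},$$

and $E$ is $\log q(m',y')-h(m,y)$ minus its value at $(m,y)=(0,1)$. Constants in this proof depend only on $\beta$.

The function $F$ has its unique maximum at $(0,1)$, where its Hessian is $\mathrm{diag}(-\beta,-2\beta(1-\beta))$. Choose a closed disc $B$ about $(0,1)$, of radius at most $1/4$, on which the Hessian is negative definite. Put

$$d(m,y)=|\log y|+\frac{|m|}{\max\{1,y\}}.$$

Since $0<\beta<1$, we have $F\le C-cd$ on the upper half-plane. The sublevel sets of $d$ are compact, so it follows that

$$F(0,1)-F\ge c'(1+d)\quad\text{outside the interior of }B. \tag{10}$$

An $\eta_0$-flat function changes by at most $\eta_0d(m,y)$ between $(0,1)$ and $(m,y)$. To see this, join the two points by a vertical segment and a horizontal segment at height $\max\{1,y\}$.

Moreover, $|m'|\le C|m|/\max\{1,y\}$, and $y'$ is within a constant factor of $\min\{1,y\}$. Thus $d(m',y')\le C(1+d(m,y))$, and so $|E|\le C\eta_0(1+d)$. By the chain rule, the second derivatives of $E$ on $B$ are at most $C\eta_0$ in absolute value.

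Take $\eta_0$ small. Then $F+E$ is strictly concave on $B$. By (10), it is smaller than its value at $(0,1)$ everywhere outside the interior of $B$. Returning to the original coordinates, $\Psi_\zeta$ has a unique maximizer $Z(\zeta)$ over $H$, and $|Z(\zeta)-\zeta|\le s/4$. Uniqueness, this bound, and the joint continuity of $\Psi$ imply that $Z$ is continuous.

On the closed disc $|\zeta-\zeta_0|\le y_0/2$ we have $0<s\le3y_0/2\le3/2$. Hence $\zeta\mapsto\zeta_0+\zeta-Z(\zeta)$ maps this disc continuously into itself. Brouwer's theorem supplies a fixed point, at which $Z(\zeta)=\zeta_0$. □

PROOF OF THEOREM 3.1:

Put $\beta'=(\beta+1/p)/2$. Constants in this proof depend only on $\beta$ and $p$. Let $0<k\le1$ and $K(y)=1+ky^{-\beta}$. Assertion (ii) says that the posterior odds on $A$ fill the interval $[1/K(y),K(y)]$.

Take $A$ from Lemma 3.2, with $2\eta\le\min\{\beta/2,\beta'-\beta\}$ and with $\eta/k$ small. The function $v=\log\{q/(1-q)\}$ is $2\eta$-flat, and

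$$|v(m,y)|\le\eta+2\eta\log(2/y). \tag{11}$$

Define $D=K(1-q)-q$. Then

$$D=ky^{-\beta}(1-q)(1+z),\qquad\text{where } z=y^\beta(1-e^v)/k.$$

By (11), $y^\beta(1+\log(2/y))e^{|v|}\le C$ on $H$. Since $|1-e^v|\le|v|e^{|v|}$, the function $z$ and its five scaled derivatives are bounded by $C\eta/k$. For small $\eta/k$ we therefore have $|z|\le1/2$ and $D>0$, and both $\log q$ and $h=\log(1-q)+\log(1+z)$ are $\eta_0$-flat. The same holds with $A$ and $A^c$ exchanged. In particular, $q/(1-q)>1/K$.

*The priors.* With this $h$ we have $\Psi_\zeta=\log\{kG(b_\zeta1_A)/D\}$. Given $\zeta_0=(m_0,y_0)$ with $y_0\le1$, take $\zeta$ from Lemma 3.3. Put $g=\Lambda b_\zeta1_A$, where $\Lambda>0$ is chosen so that $Gg(\zeta_0)=D(\zeta_0)$. By the Lemma, $Gg\le D$ throughout $H$.

The prior proportional to $(1+g)\,dP_0$ has posterior odds $(q+Gg)/(1-q)$ on $A$. These odds satisfy

$$\frac1K<\frac{q+Gg}{1-q}\le\frac{q+D}{1-q}=K \tag{12}$$

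on $H$, with equality on the right at $\zeta_0$. Exchanging $A$ and $A^c$ gives a prior whose odds also stay in $[1/K,K]$ and equal $1/K$ at $\zeta_0$. Construct both priors for every $\zeta_0$ with $y_0\le1$.

*Their size.* By (9), flatness, and $|\zeta-\zeta_0|\le y_0/2$, we have $G(b_\zeta1_A)(\zeta_0)\ge cq(\zeta_0)$. With (11) this gives

$$\Lambda\le Cky_0^{-\beta}e^{|v(\zeta_0)|}\le C'ky_0^{-\beta'}.$$

The Lebesgue density of $P_0$ is bounded, and so

$$\|g\|_p\le C''k\,y_0^{1/p-\beta'}. \tag{13}$$

The same bounds hold for the functions built from $A^c$.

The exponent in (13) is positive, so the functions $g$ tend to 0 as $y_0\to0$, uniformly in $m_0$. When $y_0$ is bounded away from 0, $\Lambda$ is bounded and $s$ lies in a compact subinterval of $(0,\infty)$. On that range, $\Lambda b_{(t,s)}$ depends continuously on $(\Lambda,t,s)$ in $L^p(P_0)$, and tends uniformly to 0 as $|t|\to\infty$. Hence the family of all the functions $g$ is relatively compact.

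The same is true of the normalized densities $(1+g)/(1+\|g\|_1)$. Each of these is at least $1-\|g\|_p$, and lies within $2\|g\|_p$ of 1 in $L^p(P_0)$.

*The class.* Suppose $2C''k\le\varepsilon$. Let $M$ correspond to the closed convex hull of these densities in $L^p(P_0)$. The closed convex hull of a compact subset of a Banach space is compact, and the two bounds in (i) pass to the hull. This proves (i).

For fixed data the likelihood is a bounded function of $\theta$. So the requirement that the posterior odds lie in $[1/K,K]$ is a pair of closed linear inequalities in the prior density. By (12) it holds throughout $M$. Both endpoints are attained, by the two priors built for the point $\zeta_0=(m,y)$ that the data determine. Mixtures of those two priors give all intermediate values. This proves (ii). □

PROOF OF PROPOSITION 3.4:

(a) Here $m=0$. The density of $N(0,y^2)$ with respect to $P_0$ is at most $1/y$ and has integral 1. By Hölder's inequality, the functionals $u\mapsto y^{1/p}Gu(0,y)$ have norm at most 1 on $L^p(P_0)$. As $y\to0$ they tend to 0 on bounded functions, which are dense. Hence they tend to 0 uniformly on compact sets.

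One of the two events, say $A^c$, has $N(0,y^2)$-probability at least $1/2$. If $c$ is the common lower bound for the densities, then

$$O(A|w_n)\le\frac2c\sup_{P\in M}G(dP/dP_0)(0,y)=o(y^{-1/p}).$$

(b) Let $U_n(s)$ be the upper posterior probability of $A$ after $n$ observations with sum $s$. The likelihood is proportional to $\exp(s\theta-n\theta^2/2)$. Any sum can follow any other, so (2) at the first four observations would give

$$U_1(s)<U_2(0)<U_3(0)<U_4(s)\quad\text{for all }s. \tag{14}$$

Let $c$ be the common lower bound, and let $0<\delta<1$. For $n=1$ and $s<0$, every posterior gives $\{\theta>\delta\}$ probability at most

$$\frac{e^{s\delta}}{c(\delta/2)e^{s\delta/2-1/2}}.$$

So as $s\to-\infty$ these posteriors concentrate at 0, uniformly over $M$. The posterior for $n=4$ with the same sum is obtained by reweighting with $e^{-3\theta^2/2}$. The total variation distance between the two posteriors therefore tends to 0, uniformly over $M$. Hence $U_4(s)-U_1(s)\to0$, which contradicts (14). □

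## REFERENCES

Aleksandrov, A. B., J. M. Anderson, and A. Nicolau (1999), "Inner functions, Bloch spaces and symmetric measures", *Proc. London Math. Soc.* 79: 318–352.

Blackwell, D. and L. Dubins (1962), "Merging of opinions with increasing information", *Ann. Math. Statist.* 33: 882–886.

Carleson, L. (1967), "On mappings, conformal at the boundary", *J. Analyse Math.* 19: 1–13.

Gong, R. and X.-L. Meng (2021), "Judicious judgment meets unsettling updating: dilation, sure loss and Simpson's paradox", *Statist. Sci.* 36: 169–190.

Herron, T., T. Seidenfeld, and L. Wasserman (1997), "Divisive conditioning: further results on dilation", *Philosophy of Science* 64: 411–444.

Kahane, J.-P. (1969), "Trois notes sur les ensembles parfaits linéaires", *Enseign. Math.* 15: 185–192.

Kakutani, S. (1948), "On equivalence of infinite product measures", *Ann. of Math.* 49: 214–224.

Nicolau, A. and D. Seco (2011), "Smoothness of sets in Euclidean spaces", *Bull. London Math. Soc.* 43; arXiv:1009.4446.

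Nielsen, M. and R. T. Stewart (2021), "Persistent disagreement and polarization in a Bayesian setting", *British J. Philos. Sci.* 72: 51–78.

Owhadi, H., C. Scovel, and T. Sullivan (2015), "Brittleness of Bayesian inference under finite information in a continuous world", *Electron. J. Statist.* 9: 1–79.

Pedersen, A. P. and G. Wheeler (2014), "Demystifying dilation", *Erkenntnis* 79: 1305–1342.

Pericchi, L. R. and P. Walley (1991), "Robust Bayesian credible intervals and prior ignorance", *Internat. Statist. Review* 59: 1–23.

Savage, L. J. (1972), *The Foundations of Statistics* (2nd Edition). New York: Dover.

Schervish, M. and T. Seidenfeld (1990), "An approach to consensus and certainty with increasing evidence", *J. Statist. Plann. Inference* 25: 401–414.

Seidenfeld, T. and L. Wasserman (1993), "Dilation for sets of probabilities", *Ann. Statist.* 21: 1139–1154.

Wasserman, L. and J. Kadane (1992), "Symmetric upper probabilities", *Ann. Statist.* 20: 1720–1736.
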